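# Binary Tensors That Are Low-Rank in Every Mode but in No Two Modes at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real tensor has a small Tucker decomposition as soon as each of its unfoldings has low rank. We ask whether this remains true in classification, where only the signs of the entries have to be reproduced, and show that it fails almost as badly as possible. For every order $m\ge5$, every $\varepsilon>0$ and all large $n$, there is a binary $n\times\dots\times n$ tensor whose unfoldings all have sign rank $O(\varepsilon^{-2})$, while every Tucker decomposition with the correct signs has rank at least $n^{1-\varepsilon}$ in all modes but one. With two auxiliary modes, the family of sets of modes that can be compressed together can be prescribed freely. A similar gap separates RESCAL from matrix factorization on third-order tensors. Conversely, unfoldings of bounded sign rank always permit some polynomial saving, and for sign rank two we determine the worst-case trade-off between the modes up to logarithmic factors.

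**Keywords:** Tensor Factorization, Sign Rank, Tucker Decomposition, Unfoldings.

## 1 Introduction

Structured data can be factorized as a tensor, or it can be flattened and factorized as a matrix. Nickel and Tresp [15] compared these approaches for binary data. They bounded the number of sign patterns of Tucker decompositions, derived generalization bounds, and tested a Tucker model against matrix factorizations of each of its unfoldings. Their data was generated by a tensor model, so that all flat models could fit it. In model selection one meets the opposite situation. Suppose that *every* unfolding of a binary tensor is classified perfectly by a low-rank matrix. Does a small tensor model then fit the data?

For real entries the answer is yes, since the Tucker ranks are the ranks of the unfoldings. For signs, different unfoldings may be fitted with different magnitudes, and counting already shows that some loss is unavoidable. However, counting cannot force ranks much above $n^{1-1/m}$ for a tensor of order $m$ with $n$ objects per mode. It leaves open the possibility that the saving available in one mode can always be spread over several modes.

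In this paper we show that this is possible when the unfoldings have sign rank two, and that it is impossible in general. First, we introduce the joint sign rank of a set of modes. Next, we construct tensors of every order $m\ge5$ in which any single mode can be compressed to constant dimension, while no two modes can be compressed below $n^{1-\varepsilon}$ together. For such data, the flat models are essentially the only useful Tucker models. We then prove a general upper bound, which shows that $\varepsilon$ cannot be removed and which is tight for sign rank two. Finally, we discuss what these results mean for the comparison of flat and structured models.

## 2 Theory and Methods

This section fixes notation, defines the quantity that we study, and states the known results on which the proofs rely.

Vectors are written as $\boldsymbol x$, matrices as $X$, and tensors as $\mathbf X$ with entries $x_{\boldsymbol i}$. We put $[n]=\{1,\dots,n\}$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The distance from $t\in\mathbb R$ to the nearest integer is $\|t\|$, and $\log$ is the natural logarithm.

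### 2.1 Unfoldings and Joint Sign Rank

A *mode-$k$ fiber* of a tensor is a vector obtained by fixing all indices except the $k$-th. The *unfolding* $X_{(k)}$ has these fibers as its columns. A tensor of order $m$ has a Tucker decomposition

$$\mathbf X=\mathbf W\times_1U^{(1)}\times_2\dots\times_mU^{(m)},\qquad U^{(k)}\in\mathbb R^{n_k\times r_k},$$

if and only if $\operatorname{rank}X_{(k)}\le r_k$ for all $k$ [12]. This decomposition has $\prod_kr_k+\sum_kn_kr_k$ variables.

**Definition 1 (Joint Sign Rank).** *A real tensor $\mathbf X$ realizes a tensor $\mathbf Y$ with entries $\pm1$ if $x_{\boldsymbol i}y_{\boldsymbol i}>0$ for all $\boldsymbol i$. The joint sign rank of a nonempty set of modes $\mathcal S$ is*

$$\operatorname{sr}_{\mathcal S}(\mathbf Y)=\min_{\mathbf X\text{ realizes }\mathbf Y}\ \max_{k\in\mathcal S}\ \operatorname{rank}X_{(k)}.$$

Thus $\operatorname{sr}_{\{k\}}(\mathbf Y)$ is the usual sign rank of the matrix $Y_{(k)}$. At the other extreme, $\operatorname{sr}_{[m]}(\mathbf Y)$ is the least $r$ for which a Tucker model with ranks $(r,\dots,r)$ classifies every entry correctly.

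### 2.2 Known Results

**Fact 1 (Forster [8]).** *Let $n\ge r$, and let any $r$ of the vectors $\boldsymbol u_1,\dots,\boldsymbol u_n\in\mathbb R^r$ be linearly independent. Then there is an invertible matrix $T$ such that the unit vectors $\tilde{\boldsymbol u}_i=T\boldsymbol u_i/\|T\boldsymbol u_i\|_2$ satisfy $\sum_i\tilde{\boldsymbol u}_i\tilde{\boldsymbol u}_i^T=(n/r)I$.*

**Fact 2 (Chazelle and Welzl [6]).** *For fixed $t\ge1$, any $n$ points in general position in $\mathbb R^t$ can be ordered so that every hyperplane avoiding them separates $O(n^{1-1/t})$ consecutive pairs.*

**Fact 3 (Hypercontractivity [17, Theorem 9.21]).** *If $f$ is a polynomial of degree at most $2p$ in independent uniform signs and $w\ge2$, then $(\mathbb E|f|^w)^{1/w}\le w^p(\mathbb Ef^2)^{1/2}$.*

**Fact 4 (Warren [21]).** *Any $M$ real polynomials of degree at most $t$ in $v\le M$ variables have at most $(4etM/v)^v$ sign patterns in $\{\pm1\}^M$.*

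## 3 Lower Bounds on the Joint Sign Rank

Our main result prescribes a family $\mathfrak A$ of sets of modes that can be compressed together and a family $\mathfrak B$ of sets that cannot.

**Theorem 1.** *For every $m$ there is a constant $C$ with the following property. Let $\mathfrak A,\mathfrak B$ be nonempty families of nonempty subsets of $[m]$ such that*

$$|\mathcal S|\ge2,\qquad \mathcal S\not\subseteq\mathcal F,\qquad|\mathcal F\cup\mathcal S|\le m-2\qquad\text{for all }\mathcal F\in\mathfrak A,\ \mathcal S\in\mathfrak B.\tag{1}$$

*Then for all integers $n\ge3$ and $D\ge2$ there is a tensor $\mathbf Y\in\{\pm1\}^{n\times\dots\times n}$ of order $m$ with*

$$\operatorname{sr}_{\mathcal F}(\mathbf Y)\le\binom{D+3}2\quad(\mathcal F\in\mathfrak A),\qquad\operatorname{sr}_{\mathcal S}(\mathbf Y)\ge\frac{n^{1-C/D}}{D^C\log^3n}\quad(\mathcal S\in\mathfrak B).$$

Taking all singletons for $\mathfrak A$, all pairs for $\mathfrak B$, and $D=\lceil2C/\varepsilon\rceil$ answers the question of the introduction.

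**Corollary 1 (One Mode at a Time).** *Fix $m\ge5$. For $0<\varepsilon<1$ and all large $n$, there is a binary $n\times\dots\times n$ tensor of order $m$ whose unfoldings all have sign rank $O(\varepsilon^{-2})$, and each of whose realizations has rank at least $n^{1-\varepsilon}$ in at least $m-1$ modes.*

With $D=\lceil\log n\rceil$, the two bounds become $O(\log^2n)$ and $n/(\log n)^{O(1)}$. Moreover, condition (1) on $|\mathcal F\cup\mathcal S|$ is automatic if two modes are set aside.

**Corollary 2 (Arbitrary Patterns).** *Let $\mathfrak A$ be a family of nonempty subsets of $[p]$ that contains all singletons and is closed under taking nonempty subsets. For $0<\varepsilon<1$ and all large $n$, there is a binary $n\times\dots\times n$ tensor of order $p+2$ in which every set in $\mathfrak A$ has joint sign rank $O_p(\varepsilon^{-2})$, and every other nonempty subset of $[p]$ has joint sign rank at least $n^{1-\varepsilon}$.*

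The construction compares integer inner products modulo a prime. Once one of them is known, the comparison becomes a system of linear equations, which gives the upper bound. For the lower bound, we expand a tensor with the correct signs into characters. We then find a slice in which each character is nearly orthogonal to the factor matrix of some mode. Section 3.1 gives the required sampling bound, sections 3.2 and 3.3 treat a single set $\mathcal S$, and section 3.4 assembles the pieces.

### 3.1 A Sampling Bound

The following lemma is a one-sided variant of the restricted isometry bounds for subsampled Fourier matrices [19,10]. Its proof uses Maurey's empirical method, as those works do. We include it because our functions are not exactly orthogonal.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge3$ and $N\le n^2$. Let $\phi_1,\dots,\phi_N$ be complex functions of modulus one on a finite probability space $(\mathcal V,\mu)$, whose Gram matrix has operator norm at most $2$. Draw $v_1,\dots,v_n$ independently from $\mu$. With probability at least $1-n^{-2}$, the following holds for all nonzero $\boldsymbol w\in\mathbb R^n$ and all $\delta>0$. If*

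$$\kappa_0:=C_0\,n\|\boldsymbol w\|_2^2\,\delta^{-2}\log^3n\le n,$$

*then fewer than $\kappa_0$ indices $j$ satisfy $|\sum_iw_i\phi_j(v_i)|>\delta$.*

*Proof.* Call $c\phi_j$ an *atom* if $c^4=1$. Let $\tau$ range over the numbers $2^{-l}$ with $1\le l\le\lceil\log_2n\rceil$, and put

$$M_\tau=\lceil256\tau^{-2}\log n\rceil,\qquad u_\tau=M_\tau\log(4N)+3\log n=O(\tau^{-2}\log^2n).$$

Let $\mathcal H_\tau$ be the set of averages of $M_\tau$ atoms, with repetition allowed. Then $|\mathcal H_\tau|\le(4N)^{M_\tau}$.

The number $Z$ of sample points in a fixed set $\mathcal E$ satisfies $\mathbb E\exp(Z)\le\exp(2n\mu(\mathcal E))$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,

$$\#\{i:|h(v_i)|>\tau/2\}\le2n\,\mu(|h|>\tau/2)+u_\tau\qquad\text{for all }\tau\text{ and }h\in\mathcal H_\tau.\tag{2}$$

Fix a sample that satisfies eq. (2).

Let $g$ be an average of $\kappa\le n$ atoms with distinct indices $j$. Then $|g|\le1$ and $\mathbb E_\mu|g|^2\le2/\kappa$. For a given $\tau$, let $h$ be the average of $M_\tau$ independent uniform draws from these atoms. At each point of $\mathcal V$, Hoeffding's inequality for the real and imaginary parts gives

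$$\Pr_h\big(|h-g|>\tau/4\big)\le4\exp(-M_\tau\tau^2/64)\le\frac1{4n}.$$

By a union bound and Markov's inequality, some $h\in\mathcal H_\tau$ satisfies $|h-g|\le\tau/4$ both at all sample points and outside a set of measure at most $1/n$. For this $h$,

$$\mu(|h|>\tau/2)\le\mu(|g|>\tau/4)+\frac1n\le\frac{32}{\kappa\tau^2}+\frac1n.$$

Hence eq. (2) gives $\#\{i:|g(v_i)|>\tau\}=O(\tau^{-2}(n/\kappa+\log^2n))$. Every value $|g(v_i)|>1/n$ lies in one of the intervals $(\tau,2\tau]$. Summing over these intervals gives

$$\sum_i|g(v_i)|^2\le\frac{C_0}2\cdot\frac n\kappa\log^3n\tag{3}$$

for an absolute constant $C_0\ge1$.

Now suppose that $\kappa=\lceil\kappa_0\rceil\le n$ indices satisfy $|\sum_iw_i\phi_j(v_i)|>\delta$. For each of them choose an atom with $\operatorname{Re}\sum_iw_ic_j\phi_j(v_i)>\delta/\sqrt2$, and let $g$ be the average of these atoms. The Cauchy–Schwarz inequality and eq. (3) give $\delta^2<C_0\|\boldsymbol w\|_2^2(n/\kappa)\log^3n$. This says that $\kappa<\kappa_0$, a contradiction. □

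### 3.2 A Tensor of Integer Inner Products

Let $p\ge2$, $D\ge2$, $n\ge3$ and $1\le N\le n^2$ be integers. Put

$$q=\lceil2n^{5/D}\rceil,\qquad A=(4Dq^3)^p,$$

and choose a prime $K$ with $2DqA<K\le4DqA$. Since $q\le3n^{5/D}$,

$$K\le(108\,D\,n^{15/D})^{p+1}.\tag{4}$$

In this section and the next we assume that $K\le n$.

Call a residue $\xi\in\mathbb Z_K$ *major* if $\|h\xi/K\|<q/(2A)$ for some integer $1\le h<q$, and *minor* otherwise. For fixed $h$, this inequality requires $h\xi$ to have a representative of absolute value less than $2Dq^2$. Since $h$ is invertible modulo $K$, there are at most $4Dq^3$ major residues.

**Lemma 2.** *There are nonzero multipliers $\lambda_1,\dots,\lambda_p\in\mathbb Z_K$, directions $\boldsymbol a_1,\dots,\boldsymbol a_N\in[A]^D$ and points $\boldsymbol v_1,\dots,\boldsymbol v_n\in\{0,\dots,2q-2\}^D$ with the following properties.*

*(a) Every nonzero $\boldsymbol\xi\in\mathbb Z_K^p$ with $\sum_k\lambda_k\xi_k=0$ has a minor coordinate.*

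*(b) For every minor $\xi$, the conclusion of lemma 1 holds for the points $\boldsymbol v_i$ and the functions $\phi_{\xi,j}(\boldsymbol v)=\chi(\xi\langle\boldsymbol v,\boldsymbol a_j\rangle/K)$, $j\in[N]$.*

*Proof.* Choose the multipliers independently and uniformly among the nonzero residues. A fixed $\boldsymbol\xi\ne0$ satisfies $\sum_k\lambda_k\xi_k=0$ with probability at most $1/(K-1)$. At most $(4Dq^3)^p=A<K-1$ vectors have only major coordinates, so some choice satisfies (a).

For (b), let $\mu$ be the law of a vector with $D$ independent coordinates, each of which is the sum of two independent uniform elements of $\{0,\dots,q-1\}$. The characteristic function of one coordinate has modulus

$$\Phi(t)=\Big|\frac1q\sum_{u=0}^{q-1}\chi(ut)\Big|^2=\sum_{|h|<q}\frac{q-|h|}{q^2}\chi(ht).$$

The coefficients on the right are nonnegative and sum to one. Let $\xi$ be minor, let $b$ be an integer, and let $a$ be uniform in $[A]$. The bound $|\sum_{a=1}^A\chi(at)|\le1/(2\|t\|)$ gives

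$$\mathbb E_a\,\Phi\big(\xi(a-b)/K\big)\le\frac1q+\max_{1\le h<q}\frac1{2A\|h\xi/K\|}\le\frac2q.$$

Choose the directions independently and uniformly in $[A]^D$. For $j\ne l$, the quantity

$$\big|\mathbb E_\mu\,\phi_{\xi,j}\overline{\phi_{\xi,l}}\big|=\prod_{c=1}^D\Phi\big(\xi(a_{jc}-a_{lc})/K\big)$$

has expectation at most $(2/q)^D\le n^{-5}$. Its sum over all minor $\xi$ and all $j\ne l$ therefore has expectation at most $KN^2n^{-5}\le1$. Fix directions for which this sum is at most one. For each minor $\xi$, the Gram matrix then has operator norm at most $2$.

Finally, draw the points from $\mu$. By lemma 1, property (b) fails with probability at most $Kn^{-2}<1$. □

**Definition 2 (Inner Product Tensor).** *Fix the objects of lemma 2, and let $\Lambda=\{(t\lambda_1,\dots,t\lambda_p):t\in\mathbb Z_K\}$. The binary tensor $\mathbf Z$ of order $p+1$ and size $n\times\dots\times n\times N$ has $z_{i_1,\dots,i_p,j}=+1$ if and only if*

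$$\big(\langle\boldsymbol v_{i_1},\boldsymbol a_j\rangle,\dots,\langle\boldsymbol v_{i_p},\boldsymbol a_j\rangle\big)\bmod K\ \in\ \Lambda.$$

### 3.3 Bounds for the Inner Product Tensor

We first show that the first $p$ modes of $\mathbf Z$ cannot all be compressed, and then that any $p-1$ of them can.

**Lemma 3 (Lower Bound).**

$$\operatorname{sr}_{[p]}(\mathbf Z)>\frac{N}{C_0\,p\,n\,K^{2p-1}\log^3n}.$$

*Proof.* Suppose that $\mathbf X=\mathbf W\times_1U^{(1)}\dots\times_pU^{(p)}$ realizes $\mathbf Z$, where $U^{(k)}\in\mathbb R^{n\times r}$ and $r$ is at most the stated quantity. In particular, $r\le n$.

*Normalization.* A small perturbation preserves all signs, so we may assume that any $r$ rows of each $U^{(k)}$ are independent. Apply fact 1 in each of the first $p$ modes. The changes of basis are absorbed by the core, and normalizing a row multiplies a slice of $\mathbf X$ by a positive number. We may therefore assume that $U^{(k)}$ has unit rows and that $U^{(k)T}U^{(k)}=(n/r)I$. The orthogonal projection onto its column space is

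$$P^{(k)}=\frac rn\,U^{(k)}U^{(k)T}.$$

Every row of $P^{(k)}$ has squared norm $r/n$.

*Choice of a slice.* Regard $\phi_{\xi,j}$ as the vector $(\phi_{\xi,j}(\boldsymbol v_i))_{i\in[n]}$, and put $\delta=K^{1-p}$. Apply lemma 2(b) with a row of $P^{(k)}$ as $\boldsymbol w$. Here

$$\kappa_0=C_0\,rK^{2p-2}\log^3n\le\frac N{pnK}\le n.$$

There are at most $pnK$ choices of a mode, a row and a minor residue. Each excludes fewer than $N/(pnK)$ indices $j$. Hence some $j\in[N]$ satisfies

$$\|P^{(k)}\phi_{\xi,j}\|_\infty\le\delta\qquad\text{for all }k\in[p]\text{ and all minor }\xi.\tag{5}$$

Let $\mathbf F$ be the slice of $\mathbf X$ with last index $j$, and let $\|\mathbf F\|_1>0$ be the sum of the absolute values of its entries.

*A tensor with the same signs.* Let $\Lambda^\perp=\{\boldsymbol\xi\in\mathbb Z_K^p:\sum_k\lambda_k\xi_k=0\}$, which has $K^{p-1}$ elements. For $\boldsymbol i\in[n]^p$ put

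$$h_{\boldsymbol i}=\sum_{\boldsymbol\xi\in\Lambda^\perp\setminus\{0\}}\ \prod_{k=1}^p\phi_{\xi_k,j}(\boldsymbol v_{i_k}).$$

By orthogonality of characters, $h_{\boldsymbol i}=K^{p-1}-1$ if $z_{\boldsymbol i,j}=+1$, and $h_{\boldsymbol i}=-1$ otherwise. Since $\mathbf F$ has the same signs,

$$\sum_{\boldsymbol i}f_{\boldsymbol i}h_{\boldsymbol i}\ge\|\mathbf F\|_1.\tag{6}$$

Now fix $\boldsymbol\xi\in\Lambda^\perp\setminus\{0\}$. By lemma 2(a), some coordinate $\xi_k$ is minor. Every mode-$k$ fiber $\boldsymbol f$ of $\mathbf F$ satisfies $\boldsymbol f=P^{(k)}\boldsymbol f$, so eq. (5) gives

$$|\boldsymbol f^T\phi_{\xi_k,j}|=|\boldsymbol f^TP^{(k)}\phi_{\xi_k,j}|\le\delta\|\boldsymbol f\|_1.$$

The factors from the other modes have modulus one and are constant along the fiber. Summing over the fibers shows that the term of $\boldsymbol\xi$ contributes at most $\delta\|\mathbf F\|_1$ in absolute value to the left side of eq. (6). That side is therefore at most $(K^{p-1}-1)\delta\|\mathbf F\|_1<\|\mathbf F\|_1$, a contradiction. □

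**Lemma 4 (Upper Bound).** *Let $\mathbf Y$ be a binary tensor and $\mathcal F$ a nonempty set of modes. Give every index $i$ of every mode $k\in\mathcal F$ a label $\boldsymbol\ell^{(k)}_i\in\mathbb Z^E$. Suppose that, whenever the indices outside $\mathcal F$ are fixed, the positive entries are exactly the solutions of a finite system of affine equations with integer coefficients in the labels. Then $\operatorname{sr}_{\mathcal F}(\mathbf Y)\le\binom{E+2}2$.*

*In particular, $\operatorname{sr}_{\mathcal F}(\mathbf Z)\le\binom{D+2}2$ for every nonempty proper subset $\mathcal F$ of $[p]$.*

*Proof.* On a slice with equations $g_1=\dots=g_s=0$, define $\mathbf X$ as $\frac12-\sum_lg_l^2$. A slice without positive entries is described by the equation $1=0$. The values $g_l$ are integers, so $\mathbf X$ realizes $\mathbf Y$. For $k\in\mathcal F$, every mode-$k$ fiber is a polynomial of degree at most two in the label. These polynomials form a space of dimension $\binom{E+2}2$.

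For $\mathbf Z$, use the labels $\boldsymbol v_i$. The fixed indices include $j$ and some $i_l$ with $l\in[p]\setminus\mathcal F$. They determine the only possible value $t=\lambda_l^{-1}\langle\boldsymbol v_{i_l},\boldsymbol a_j\rangle\in\mathbb Z_K$. Let $c_k\in\{0,\dots,K-1\}$ represent $t\lambda_k$. All inner products lie in $[0,2DqA)\subseteq[0,K)$. Hence an entry is positive if and only if

$$\langle\boldsymbol v_{i_k},\boldsymbol a_j\rangle=c_k\qquad\text{for all }k\in[p]\tag{7}$$

holds over the integers. □

The case $p=2$ concerns dyadic multi-relational data. RESCAL [16] models the $j$-th relation as $UR_jU^T$ with $U\in\mathbb R^{n\times r}$, so it compresses the first two modes together.

**Corollary 3 (Multi-Relational Data).** *For $0<\varepsilon<1$ and all large $n$, there is a binary $n\times n\times n^2$ tensor whose first two unfoldings have sign rank $O(\varepsilon^{-2})$, but whose first two modes have joint sign rank at least $n^{1-\varepsilon}$. In particular, every RESCAL model that realizes it has rank at least $n^{1-\varepsilon}$.*

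*Proof.* Take $p=2$, $N=n^2$ and $D=\lceil136/\varepsilon\rceil$. By eq. (4), $K^3\le(108D)^9n^{135/D}$, so $K\le n$ for large $n$. Now apply lemmas 3 and 4. □

### 3.4 Proof of Theorem 1

It remains to make the last mode of $\mathbf Z$ compressible and to treat several sets $\mathcal S$ at once. We spread the index $j$ over several modes so that any two of them determine it, and we place one such tensor for each $\mathcal S$ along the diagonal.

*Proof.* Put $K_*=(108Dn^{15/D})^m$. If $K_*>n/2^{m+1}$, the claimed lower bound is less than one for $C\ge15m$, and a constant tensor suffices. Assume therefore that $K_*\le n/2^{m+1}$.

Write $\mathfrak B=\{\mathcal S_1,\dots,\mathcal S_b\}$, where $b\le2^m$, and put

$$n'=\lfloor n/b\rfloor\ge n/2^{m+1},\qquad L=\lfloor n'/(m+1)\rfloor\ge n'/(2m+2).$$

For $\nu\in[b]$, let $\mathbf Z^\nu$ be the inner product tensor with parameters $p=|\mathcal S_\nu|$, $D$, $n'$ and $N=L^2$. By eq. (4), its prime is at most $K_*\le n'$, as required. Index its first $p$ modes by $\mathcal S_\nu$ and its last mode by pairs $(\alpha,\beta)\in[L]^2$. Denote its points by $\boldsymbol v_i^\nu$.

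In each mode of $\mathbf Y$, identify $bn'$ of the indices with pairs $(\nu,i)\in[b]\times[n']$, and call $\nu$ the *block* of the index. An entry is positive if and only if its indices have the form $(\nu,i_1),\dots,(\nu,i_m)$ and there is a pair $(\alpha,\beta)\in[L]^2$ with

$$i_k=\alpha+k\beta\quad\text{for all }k\notin\mathcal S_\nu,\qquad z^\nu_{(i_k)_{k\in\mathcal S_\nu},(\alpha,\beta)}=+1.\tag{8}$$

All numbers $\alpha+k\beta$ lie in $[n']$, and their values for two different $k$ determine $(\alpha,\beta)$.

*Lower bound.* Restrict a realization of $\mathbf Y$ to the entries of block $\nu$ that satisfy the first condition of eq. (8). At least two modes lie outside $\mathcal S_\nu$, so this gives a realization of $\mathbf Z^\nu$. For $k\in\mathcal S_\nu$, its $k$-th unfolding is a submatrix of the original one. Lemma 3 gives

$$\operatorname{sr}_{\mathcal S_\nu}(\mathbf Y)\ge\frac{L^2}{C_0\,m\,n'K_*^{2m}\log^3n}\ge\frac{n^{1-C/D}}{D^C\log^3n}$$

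for a sufficiently large $C=C(m)$. Constant factors are absorbed because $D\ge2$.

*Upper bound.* Let $\mathcal F\in\mathfrak A$. We apply lemma 4 with $E=D+1$. In mode $k$, give the index $(\nu,i)$ the label $(\nu,\boldsymbol v_i^\nu)$ if $k\in\mathcal S_\nu$, and the label $(\nu,i,0,\dots,0)$ otherwise. Indices without a block get the label zero.

Fix the indices outside $\mathcal F$, and suppose that the resulting slice has a positive entry. The fixed indices determine $\nu$. By condition (1), they include two modes outside $\mathcal S_\nu$, which determine $(\alpha,\beta)$. They also include a mode of $\mathcal S_\nu$, which then determines the numbers $c_k$ of eq. (7).

An entry of the slice is therefore positive if and only if, for every $k\in\mathcal F$, the $k$-th index has block $\nu$ and satisfies

$$\langle\boldsymbol v^\nu_{i_k},\boldsymbol a^\nu_{(\alpha,\beta)}\rangle=c_k\quad\text{if }k\in\mathcal S_\nu,\qquad i_k=\alpha+k\beta\quad\text{if }k\notin\mathcal S_\nu.$$

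These are affine equations with integer coefficients in the labels, so lemma 4 applies. □

## 4 The Effect of Small Sign Ranks

In corollary 1, the sign rank $d$ of the unfoldings grows as $\varepsilon$ decreases. We now show that this is necessary, determine the case $d=2$, and interpret the results. The case $d=1$ is immediate: a binary matrix of sign rank one has rank one, so the tensor is its own best realization.

### 4.1 Spreading the Saving over Several Modes

**Theorem 2.** *Let $\mathbf Y\in\{\pm1\}^{n\times\dots\times n}$ have order $m$, where $n\ge3$. Let $\mathcal S$ be a set of $p\ge1$ modes whose unfoldings have sign rank at most $d$, where $d\ge2$. If numbers $s_k\in[1,n]$ satisfy*

$$\prod_{k\in\mathcal S}s_k\ge n^{p-1/(d-1)},$$

*then $\mathbf Y$ has a realization with $\operatorname{rank}X_{(k)}=O_{m,d}(s_k\log^{4p+1}n)$ for all $k\in\mathcal S$.*

*Proof.* *Ordering.* For $k\in\mathcal S$, there are vectors $\boldsymbol u_1,\dots,\boldsymbol u_n\in\mathbb R^d$ such that each mode-$k$ fiber of $\mathbf Y$ is the sign pattern of a linear form on them. After a perturbation and positive rescaling, their first coordinates are $\pm1$, and they form two point sets in general position in $\mathbb R^{d-1}$. Order both sets by fact 2 and concatenate the orders. Every fiber in a mode of $\mathcal S$ then has at most $L$ sign changes, where $1\le L=O_d(n^{1-1/(d-1)})$. By repeating last indices, we extend these modes to size $\bar n=2^h<2n$ without adding sign changes.

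*Haar expansion.* Let $H_0$ be the all-ones row of length $\bar n$. For $1\le l\le h$, let $H_l$ have one row for each dyadic interval of length $2^l$. This row equals $+1$ on the left half of the interval, $-1$ on the right half, and zero elsewhere. Let $G_l$ be obtained from $H_l$ by dividing each row by its $\ell_1$ norm. Then $\sum_{l=0}^hH_l^TG_l=I$, and each row of $H_l^T$ has exactly one nonzero entry, which is $\pm1$.

If a sign vector $\boldsymbol y$ has at most $L$ sign changes, then $\|G_l\boldsymbol y\|_1\le L$. For $\boldsymbol l\in\{0,\dots,h\}^{\mathcal S}$, let $\mathbf B^{\boldsymbol l}$ be obtained by multiplying $\mathbf Y$ by $G_{l_k}$ in each mode $k\in\mathcal S$. Its entries lie in $[-1,1]$. Each of its fibers in a mode $k\in\mathcal S$ is a signed average of vectors $G_{l_k}\boldsymbol y$. Such a fiber has $\ell_1$ norm at most $L$, and hence squared $\ell_2$ norm at most $L$.

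*Random projection.* Put $t_k=\lceil\Gamma s_k\rceil$, where $\Gamma\ge1$ is chosen below. Let $R_{k,l}$ have as many rows as $G_l$ and $t_k$ columns. All entries of these matrices are independent and uniform in $\{\pm t_k^{-1/2}\}$. Put $M_{k,l}=R_{k,l}R_{k,l}^T$, and obtain $\mathbf X$ by multiplying $\mathbf Y$ in each mode $k\in\mathcal S$ by

$$\sum_{l=0}^hH_l^TM_{k,l}G_l.$$

Then $\operatorname{rank}X_{(k)}\le(h+1)t_k$.

Let $\tilde{\mathbf B}^{\boldsymbol l}$ be obtained by multiplying $\mathbf B^{\boldsymbol l}$ by $M_{k,l_k}$ in each mode $k\in\mathcal S$. Each entry $\Delta$ of $\mathbf X-\mathbf Y$ is a signed sum of $(h+1)^p$ terms, one entry of $\tilde{\mathbf B}^{\boldsymbol l}-\mathbf B^{\boldsymbol l}$ for each $\boldsymbol l$.

In a row of $M_{k,l}$, the diagonal entry is one, the other entries have second moment $1/t_k$, and the product of two different entries has mean zero. We expand the square and group the entries of $\mathbf B^{\boldsymbol l}$ by the set $\mathcal J$ of modes in which their index differs from $\boldsymbol i$. This gives

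$$\mathbb E\big(\tilde b^{\boldsymbol l}_{\boldsymbol i}-b^{\boldsymbol l}_{\boldsymbol i}\big)^2\le\sum_{\emptyset\ne\mathcal J\subseteq\mathcal S}\frac{L\,\bar n^{|\mathcal J|-1}}{\prod_{k\in\mathcal J}t_k}\le\frac{2^pL}{\Gamma\bar n}\prod_{k\in\mathcal S}\frac{\bar n}{s_k}\le\frac{C_1}\Gamma$$

with $C_1=C_1(m,d)\ge1$.

The entry $\Delta$ is a polynomial of degree at most $2p$ in independent signs. Put $w=hm+1$ and $\Gamma=4C_1w^{2p}(h+1)^{2p}$. The triangle inequality and fact 3 give

$$(\mathbb E|\Delta|^w)^{1/w}\le w^p(h+1)^p\sqrt{C_1/\Gamma}=\tfrac12.$$

Hence $\Pr(|\Delta|\ge1)\le2^{-w}<\bar n^{-m}$. By a union bound, some outcome realizes $\mathbf Y$. Deleting the repeated indices completes the proof. □

### 4.2 Tightness for Sign Rank Two

The matching lower bound is a counting argument in the spirit of [7], combined with the polynomial description of Tucker models from [15].

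**Lemma 5.** *For each $m\ge3$ there is a $c>0$ such that, for every $n$, some binary $n\times\dots\times n$ tensor of order $m$ has the following properties. Its unfoldings have sign rank at most two, and each of its realizations satisfies*

$$\prod_{k\in\mathcal S}\operatorname{rank}X_{(k)}\ge c\,n^{|\mathcal S|-1}\qquad\text{for all nonempty }\mathcal S\subseteq[m].$$

*Proof.* All ranks are at most $n$, so it suffices to treat $\mathcal S=[m]$. By decreasing $c$, we may assume that $n$ is large.

Some level set of $i_1+\dots+i_m$ has $M\ge n^{m-1}/m$ elements. Assign $+1$ above this level, $-1$ below it, and arbitrary signs on it. Every fiber is nondecreasing, so it is the sign pattern of an affine function of its index. All unfoldings of these $2^M$ tensors therefore have sign rank at most two.

Consider a realization whose unfoldings have ranks $r_k$ with $\prod_kr_k\le cn^{m-1}$, where $c\le1$. Since $r_k\le\prod_{l\ne k}r_l$, we have $r_k\le\sqrt c\,n^{(m-1)/2}$. As $m\ge3$, its Tucker decomposition has at most $\eta M$ variables, where $\eta=m(m+1)\sqrt c$.

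The entries are polynomials of degree $m+1$ in these variables. For small $c$, fact 4 shows that each rank vector gives at most $(4e(m+1)/\eta)^{\eta M}\le2^{M/2}$ sign patterns on the level set. There are at most $n^m<2^{M/2}$ rank vectors, so some pattern is missed. □

### 4.3 Discussion

Consider tensors of fixed order $m\ge3$ whose unfoldings all have sign rank at most $d$. For $d=1$, all modes can be compressed together at no cost. For $d=2$, theorem 2 and lemma 5 show that, up to logarithmic factors, ranks $r_1,\dots,r_m\le n$ suffice for all such tensors exactly when $\prod_kr_k\ge n^{m-1}$. The saving of a factor $n$ can thus be divided among the modes in any way.

For large $d$ and $m\ge5$, corollary 1 shows that almost none of the saving can be shared. The least $d$ for which every pair of modes can require rank $n^{1-\varepsilon}$ is $O(\varepsilon^{-2})$. It is $\Omega(\varepsilon^{-1})$ by theorem 2 with $p=2$.

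Corollary 1 lies beyond a comparison of numbers of sign patterns. By fact 4, at most $2^{O(dn^{m-1}\log n)}$ tensors have a first unfolding of sign rank $d$. Tucker models with ranks $(r,\dots,r)$ have at least $2^{r^m}$ sign patterns. Such a comparison therefore stops near $r=n^{1-1/m}$.

The generalization bound of [15] grows with the number of variables, and it favors the structured model when the ranks are comparable. If the ranks are instead chosen to fit the labels, the comparison can reverse. For the tensors of corollary 1, every unfolding is fitted with $O(dn^{m-1})$ variables, while a Tucker model with equal ranks needs at least $n^{m(1-\varepsilon)}$. For those of corollary 3, the first two unfoldings need $O(dn^3)$ variables, while RESCAL needs at least $n^{4-2\varepsilon}$ for a tensor with $n^4$ entries. These statements concern exact fits. We make no claim about fits with a constant error rate.

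The distinction between one unfolding and the whole model also affects the lower bound in [15, Lemma 4], whose proof lets the columns of an unfolding vary independently. For order at least three, fixed ranks at least two and large $n$, that bound exceeds the upper bound in [15, Lemma 3], so it cannot hold as stated. We have not used it.

## 5 Related Work

Generalization bounds based on sign patterns were given for matrices in [20] and for Tucker models in [15], and the VC dimension of tensor networks was bounded in [11]. Sign rank with respect to the CP decomposition is studied in [13,14]. In [3], matrix sign rank serves as a lower bound on the embedding dimension of link predictors. Corollary 3 shows how weak bounds from a single entity unfolding can be for RESCAL. We are not aware of earlier work on which sets of modes can be compressed together.

The closest predecessor is the work of Draisma, Kushilevitz and Weinreb [7]. By counting Latin squares, they show that a three-party communication problem can be hard, in the randomized and nondeterministic models, although all its two-party flattenings are easy. Combined with Warren's bound, their argument gives joint sign rank about $n^{2/3}$ in order three. Lemma 5 is an adaptation of this idea.

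Bun and Juvekar [4] recently constructed matrices of size $n=2^{\Theta(d^2)}$ and sign rank $\Theta(d)$ for which the conjunction of two independent copies has sign rank $2^{\Theta(d)}$. Read as a fourth-order tensor, this conjunction has unfoldings of sign rank $O(\sqrt{\log n})$ and two modes of joint sign rank $2^{\Omega(\sqrt{\log n})}$. Their example is explicit, whereas ours is probabilistic and of higher order. In return, ours separates a constant from $n^{1-\varepsilon}$ for all pairs of modes at once.

Several of our tools come from earlier work. Lemma 3 uses Forster's normalization [8] together with a witness that is bounded away from zero, an idea used by Razborov and Sherstov [18]. It controls the projection of this witness entrywise rather than through a spectral norm. Integer inner products appear as communication problems in [5,9], and the choice of multipliers in lemma 2 is Korobov's averaging argument for good lattice points. Theorem 2 combines orders with few sign changes, applied to sign rank by Alon, Moran and Yehudayoff [1], with the Haar expansion and random projections [2].

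## 6 Conclusion

We asked whether a binary tensor that is fitted by a low-rank model of every unfolding is also fitted by a small Tucker model. For unfoldings of sign rank two, the saving in one mode can be spread over all modes, and in the worst case nothing more is possible. For larger constant sign rank and order at least five, compressing any one mode can force all others to have nearly full rank. Two questions remain open. The first is whether corollary 1 holds in orders three and four, where lemma 5 gives only $\Omega(\sqrt n)$ for pairs of modes. The second is where the optimal dependence of the sign rank on $\varepsilon$ lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$.
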